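\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\RR{{\mathbb R}}
\def\Pr{{\mathbf P}}
\def\E{{\mathbf E}}
\def\eps{\varepsilon}
\def\Reg{\mathsf{Reg}}
\def\Oreg{\Omega_{\rm reg}}
\def\prf{\noindent{\bf Proof. }}
\def\qed{\hspace{.1in}$\blacksquare$\medskip}

\title{On the tail $\sigma$-field of stochastic gradients\\ and stochastic approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We compute the tail $\sigma$-field of Robbins--Monro algorithms with steps $A/n$, for every $A>0$, when the mean field is an analytic gradient or is conservative. It is an explicit quotient of the space of orbits of the mean flow. We also give a smooth potential whose gradient orbits all converge while the algorithm may not.
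\end{abstract}

\section{Introduction}
Consider the Robbins--Monro algorithm in $\RR^m$
\begin{equation}\label{eq:RM}
x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1}),\qquad \gamma_n=\frac An,
\end{equation}
where $A>0$, $(U_n)$ is a noise and $F$ is a $C^2$ vector field generating a flow $\Phi$. The choice $F=-\nabla V$ gives the stochastic gradient algorithm.

Bena\"{\i}m \cite{B16}, building on \cite{Hirsch94,BH96,Pil99}, showed that a bounded path of (\ref{eq:RM}) is shadowed by one orbit of $\Phi$ if the dynamical spectrum of its limit set leaves a gap in $]-\frac1{2A},0[$. For analytic $V$ he deduced convergence to a single critical point. A theorem of Tadi\'c \cite{Tad15} gives this convergence without the gap.

The limit point is only one of the things that the algorithm decides in the long run. Others are the speed and direction of approach or, for a non gradient field, phases and time averages. All of them are measurable with respect to the {\em tail $\sigma$-field}
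$${\cal T}=\bigcap_n\sigma(x_n,x_{n+1},\ldots).$$
Our aim is to compute ${\cal T}$. We show that the algorithm selects one orbit of $\Phi$, up to an explicit equivalence, and remembers nothing else.

For a point $z$ with bounded forward orbit set
$$W(z)=\Big\{z':\ \limsup_{t\to\infty}\frac1t\log\|\Phi_t(z')-\Phi_t(z)\|\le-\frac1{2A}\Big\},$$
$$M(z)=\Big\{\eta\in\RR^m:\ \int_0^\infty e^{-t/A}\|D\Phi_t(z)^{-\top}\eta\|^2dt<\infty\Big\}.$$
Write $z'\sim z$ if $z'\in W(z)$ and
\begin{equation}\label{eq:sim}
\lim_{t\to\infty}\langle\eta,D\Phi_t(z)^{-1}(\Phi_t(z')-\Phi_t(z))\rangle=0\quad\mbox{for all }\eta\in M(z).
\end{equation}
For the orbits that occur below this is an equivalence relation, and (\ref{eq:sim}) is automatic unless $-\frac1{2A}$ is a Lyapounov exponent of $z$. A set $B$ is {\em saturated} if $z\in B$ and $z'\sim z$ imply $z'\in B$.

The first two theorems illustrate our main result, Theorem \ref{th:main}, which also covers state dependent noise and nonlinear urns.

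\begin{theorem}\label{th:grad}
Assume that
\begin{description}
\item[(a)] $F=-\nabla V$ with $V$ real analytic;
\item[(b)] the $U_n$ are i.i.d.\ centered nondegenerate Gaussian vectors, independent of $x_0$;
\item[(c)] $\sup_n\|x_n\|<\infty$ almost surely.
\end{description}
Then, whatever $A>0$, there is a random variable $Z\in\RR^m$ such that
\begin{description}
\item[(i)] $\|x_n-\Phi_{A\log n}(Z)\|\le n^{-1/2+o(1)}$ almost surely;
\item[(ii)] up to null sets, ${\cal T}$ consists exactly of the events $\{Z\in B\}$ with $B$ a saturated Borel set.
\end{description}
\end{theorem}
The point of the theorem is assertion $(ii)$. The critical points may be arbitrarily degenerate.

\begin{remark}{\rm
At a critical point $p$, the space $M(p)$ is spanned by the eigenvectors of $D^2V(p)$ with eigenvalue less than $\frac1{2A}$. Hence $Z\sim x_\infty=\lim x_n$ on the event where $\|x_n-x_\infty\|\le n^{-1/2+o(1)}$, and there the limit point generates ${\cal T}$.

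In general the Hessian does not determine what is remembered. Let $V(u,v)=\frac14u^4+\frac12(\frac1{2A}-cu^2)v^2$ near the origin, and $z=(u,0)$ with $u\neq0$ small. Then $D\Phi_t(z)$ multiplies the vector $(0,1)$ by $e^{-t/2A}(1+2u^2t)^{c/2}$, so this vector belongs to $M(z)$ if and only if $c>1$.}
\end{remark}

Call $F$ {\em conservative} if ${\rm div}(\rho F)=0$ for some positive $C^1$ function $\rho$. Hamiltonian fields are examples. Recall that the {\em Pinsker $\sigma$-algebra} of a measure preserving map is its largest factor of zero entropy, and that a {\em $K$-system} is one for which this factor is trivial.

\begin{theorem}\label{th:pinsker}
Let $F$ be conservative and let the noise be as in Theorem \ref{th:grad}. Then, for every $A>0$, the conclusions of that theorem hold on the event that $(x_n)$ is bounded.

Let furthermore $I$ be a compact invariant set of positive volume, almost every point of which has no Lyapounov exponent in $[-\frac1{2A},0[$. Then the event $\{{\rm dist}(x_n,I)\to0\}$ has positive probability, and the trace of ${\cal T}$ on it is isomorphic, modulo null sets, to the Pinsker $\sigma$-algebra of $(I,\rho\,dx,\Phi_1)$. In particular this trace is trivial if and only if $(I,\rho\,dx,\Phi_1)$ is a $K$-system.
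\end{theorem}
At the other extreme, when $A$ is so small that all exponents exceed $-\frac1{2A}$, the classes are single points and $Z$ itself is tail measurable.

Smooth potentials with non convergent gradient orbits are classical (see e.g.\ \cite{AMA05}). The next result shows that the algorithm can also fail to converge when all these orbits do converge. So ``analytic'' cannot be replaced by ``smooth'' in Theorem \ref{th:grad}.

\begin{theorem}\label{th:example}
There are a proper $C^\infty$ function $V$ on $\RR^3$ and a segment $S$ of critical points of $V$ such that
\begin{description}
\item[(i)] every forward orbit of $-\nabla V$ converges;
\item[(ii)] the eigenvalues of $-D^2V(p)$, $p\in S$, fill the interval $[-1,0]$;
\item[(iii)] for standard Gaussian noise, any $x_0$ and any $A>1/2$, the limit set of $(x_n)$ is with positive probability a nontrivial subsegment of $S$.
\end{description}
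\end{theorem}
For $A<1/2$ the gap condition of \cite{B16} holds on $S$, so a path approaching $S$ is almost surely shadowed and converges. The threshold for shadowing given by that condition is therefore exact here.

\paragraph{Earlier work} The closest results I know concern linear urns. Blackwell and Kendall \cite{BK64} found the boundary of the Polya urn, whose tail $\sigma$-field is generated by the limit proportion; this corresponds to $F=0$. Freedman \cite{Fr65} found a nondegenerate tail variable in Friedman's urn when the contraction rate is below $1/2$. Identifying a boundary through deterministic paths that track the process is in the spirit of Kaimanovich's ray criterion \cite{Kai00}, although no entropy estimate is used here. Lemma \ref{lem:hol} is a non autonomous variant of Pesin's absolute continuity theorem \cite{Pes76}. Lemma \ref{lem:01} uses the link between Liouville theorems and controls of vanishing energy, known for Ornstein--Uhlenbeck processes from Priola and Zabczyk \cite{PZ04}.

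\paragraph{Outline} Section \ref{sec:background} sets out the hypotheses and recalls facts on Lyapounov exponents. Section \ref{sec:main} states and proves the main result. Section \ref{sec:cons} applies it to conservative fields, and section \ref{sec:example} proves Theorem \ref{th:example}.

\section{Notation and background}\label{sec:background}
Probability spaces are complete, and $C$ denotes a constant that may change from line to line. The following is assumed throughout.

\begin{hypothesis}\label{hyp}
The process $(x_n)$ is adapted to a filtration $\{{\cal F}_n\}$ and satisfies (\ref{eq:RM}). There are an open set ${\cal O}\subset\RR^m$ and a $C^1$ map $Q$ from ${\cal O}$ to the positive definite matrices with the following property. For each compact $K\subset{\cal O}$ there are $C$ and $0<\delta\le1$ such that, on $\{x_n\in K\}$,
$$\|\E(U_{n+1}|{\cal F}_n)\|\le Cn^{-1/2-\delta},\qquad \E(\|U_{n+1}\|^{2+\delta}|{\cal F}_n)\le C,$$
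$$\|\E(U_{n+1}U_{n+1}^\top|{\cal F}_n)-Q(x_n)\|\le Cn^{-\delta}.$$
\end{hypothesis}

With a discrete noise the digits of $x_n$ may encode the whole past, so a statement about ${\cal T}$ needs one more condition. We call $(x_n)$ {\em smoothing} if it is a Markov chain on closed sets ${\cal X}_n\subset\RR^m$ whose kernel ${\sf P}_n$ from time $n$ to time $2n$ satisfies, for all compact $K\subset{\cal O}$ and $0<\delta<1/2$,
$$\sup\big\{\|{\sf P}_n(x,\cdot)-{\sf P}_n(x',\cdot)\|_{TV}:\ x,x'\in K\cap{\cal X}_n,\ \|x-x'\|\le n^{-1/2-\delta}\big\}\to0.$$

\begin{example}[Noise with a density]\label{ex:density}{\rm
Suppose that $U_{n+1}$ has conditional density $p(x_n,\cdot)$ and that, locally uniformly in ${\cal O}$,
$$\int\big(\sqrt{p(x,u)}-\sqrt{p(x',u+b)}\big)^2du\le C(\|x-x'\|^2+\|b\|^2).$$
This holds for Gaussian noise. Then $(x_n)$ is smoothing.

Indeed, let $(x_i),(x'_i)$ start from $x,x'$ at time $n$. Put $l=\lceil n^{1-\delta}\rceil$ and let $d_i$ go linearly from $d_n=x'-x$ to $d_{n+l}=0$. The chains $(x_i)$ and $(x'_i-d_i)$ start at the same point. From a common state near $K$, their one step laws compare as above with $b=O(n^{-1/2})$, so they have Hellinger affinity at least $1-C/n$. Their laws up to time $n+l$, stopped on leaving a compact neighborhood of $K$, thus have affinity at least $(1-C/n)^l\to1$. The probability of leaving tends to $0$ since $l=o(n)$.}
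\end{example}

\begin{example}[Nonlinear urns]{\rm
An urn holds $n$ balls at time $n\ge n_0$, with colors $0,\ldots,m$, and $x_n$ lists the proportions of colors $1,\ldots,m$. The next ball has color $i$ with probability $p_i(x_n)$, where $p_i$ is $C^2$ on the simplex and positive on its interior ${\cal O}$. Hypothesis \ref{hyp} holds with $A=1$ and $F_i(x)=p_i(x)-x_i$.

To see that the urn is smoothing we iterate Mineka's coupling \cite{Min73}. Take two urns whose counts differ by at most $n^\beta$, with $0\le\beta\le\frac12-\delta$. Let $w$ be their initial difference, and let $c<1/2$ be a positive lower bound for the $p_i$ near $K$. While $w\ne0$, let $i$ be the index of its first nonzero coordinate. With probability $c$ each, give the urns the colors $(0,i)$ or $(i,0)$ and update $w$ accordingly. Otherwise couple the residual laws maximally and leave $w$ unchanged.

With probability tending to one, $w$ reaches $0$ within $n^{2\beta+\delta/4}$ steps without exceeding $n^{\beta+\delta/4}$. Meanwhile the number of failures of the maximal coupling, stopped when it exceeds $n^\beta$, has mean $O(n^{3\beta+\delta/2-1})=o(n^{\beta-\delta})$. So $\beta$ has been replaced by $\beta-\delta$. After a bounded number of such rounds, taking $o(n)$ steps in all, the urns coincide.}
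\end{example}

For a sequence $v=(v_k)$ set $\chi(v)=\limsup\frac1k\log\|v_k\|$. Let $(J_k)_{k\ge0}$ be matrices with $J_k$ and $J_k^{-1}$ bounded. Write $J_{k,j}=J_{k-1}\cdots J_j$ and $J_{j,k}=J_{k,j}^{-1}$ for $k\ge j$. The sequence is {\em regular} if, for each $i$, the logarithm of the $i$th singular value of $J_{k,0}$, divided by $k$, converges. The limits are its {\em exponents}. We use the following facts.
\begin{description}
\item[(R1)] For a regular sequence there is a symmetric matrix $L$, whose eigenvalues are the exponents, with $\|(J_{k,0}e^{-kL})^{\pm1}\|\le e^{o(k)}$. The bound on $J_{k,0}e^{-kL}$ comes from Proposition 1.3 in \cite{Rue79}. The bound on the inverse follows because the determinant has modulus $e^{o(k)}$.
\item[(R2)] If $J$ is regular, the $J'_k$ are invertible and $\chi(J'-J)<0$, then $J'$ is regular with the same exponents (Theorem 4.1 in \cite{Rue79}).
\item[(R3)] A convergent sequence is regular. This is Perron's theorem (Theorem 1 in \cite{Pit02}) applied to the exterior powers.
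\end{description}
Given a base time $N$ (by default $0$) and a projection $P$, define the Green function
$$\Gamma^P_{k,j}=J_{k,N}PJ_{N,j}\quad(k\ge j),\qquad\Gamma^P_{k,j}=-J_{k,N}(I-P)J_{N,j}\quad(k<j).$$

\begin{lemma}\label{lem:perron}
Let $J$ be regular and $\chi(w)\le\theta$. The equation $v_{k+1}=J_kv_k+w_k$ has a solution with $\chi(v)\le\theta$. If a solution has $\chi(v)>\theta$, then $\chi(v)$ is an exponent.
\end{lemma}
\prf Let $P$ be the spectral projection of $L$ on $]-\infty,\theta]$. By (R1), $v_k=\sum_j\Gamma^P_{k,j+1}w_j$ converges and has $\chi(v)\le\theta$. Any other solution differs from it by some $(J_{k,0}e)$ with $e\ne0$, whose growth rate is an exponent. \qed

From now on
$$T=A\log2,\qquad f=\Phi_T,\qquad\lambda=\frac T{2A}=\frac{\log2}2.$$
A point $z$ is identified with its orbit $z_k=f^k(z)$. A sequence of points $(y_k)$ is {\em regular} if it is bounded and $(Df(y_k))$ is regular. We then write $E^s,E^c,E^u$ for the spectral subspaces of $L$ corresponding to exponents $<-\lambda$, $=-\lambda$ and $>-\lambda$.

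A sequence $v$ is {\em fast} if $\chi(v)<-\lambda$. A set of sequences is {\em stable} if it is invariant under the addition of fast sequences. In particular, membership in a stable set does not depend on the first terms. We use freely that projections of Borel sets are universally measurable and admit measurable selections (\cite{Kec95}, 21.10 and 18.1).

\section{A representation of the tail $\sigma$-field}\label{sec:main}
Let $\Reg$ be the Borel set of regular points whose omega limit set under $\Phi$ lies in ${\cal O}$. Let $\Oreg\in{\cal T}$ be the event that $(x_n)$ is bounded, its limit set lies in ${\cal O}$, and $(x_{2^k})$ is regular. By (R3), it contains the event that $(x_n)$ converges in ${\cal O}$.

\begin{theorem}\label{th:main}
Under Hypothesis \ref{hyp} there is a random variable $Z\in\Reg$, defined on $\Oreg$, such that the following hold on $\Oreg$ up to null sets.
\begin{description}
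\item[(i)] $\|x_n-\Phi_{A\log n}(Z)\|\le n^{-1/2+o(1)}$.
\item[(ii)] For every stable Borel set ${\cal H}$ of sequences there is a saturated Borel set $B\subset\Reg$ with $\{(x_{2^k})\in{\cal H}\}=\{Z\in B\}$.
\item[(iii)] If $(x_n)$ is smoothing, the tail events are exactly the events $\{Z\in B\}$ with $B$ Borel and saturated.
\end{description}
\end{theorem}

The difficulty is that $Z$ depends on all the future noise, so conditioning on it distorts that noise. We first replace the algorithm by a composition of random smooth maps. We then freeze the noise and show that shadowing respects Lebesgue null sets. This allows us to compute as if the shadowing orbit were independent of the noise, and what remains is a zero--one law for a linear Gaussian process.

\paragraph{Landing on an orbit} Let $z$ be regular and $J_k=Df(z_k)$. Then $M(z)=\{\eta:\sum_k2^{-k}\|J_{0,k}^\top\eta\|^2<\infty\}$, and (R1) gives
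\begin{equation}\label{eq:M}
E^u\subset M(z)\subset E^u\oplus E^c.
\end{equation}
Let ${\cal N}(z)$ be the vector space of sequences $v$ with $\chi(v)\le-\lambda$ and $\langle\eta,J_{0,k}v_k\rangle\to0$ for all $\eta\in M(z)$. It contains the fast sequences. We say that $y$ {\em lands on} $z$ if $y-z\in{\cal N}(z)$.

For $z'\in W(z)$ the scalar product in (\ref{eq:sim}) has an exponentially small time derivative. Hence $z'\sim z$ exactly when the orbit of $z'$ lands on $z$. If $E^c=\{0\}$, then $z'-z$ is fast by Lemma \ref{lem:perron}, and (\ref{eq:sim}) is automatic.

\begin{lemma}\label{lem:N}
If $z$ is regular and $z'\in W(z)$, then ${\cal N}(z')={\cal N}(z)$. Consequently $\sim$ is an equivalence relation on regular points, and the points on which a sequence lands, if any, form one class.
\end{lemma}
\prf The point $z'$ is regular by (R2). For $\eta'\in M(z')$ put $\eta'_k=Df^k(z')^{-\top}\eta'$. Then $\eta'_{k+1}=J_k^{-\top}\eta'_k+w_k$ with $\chi(w)\le0$. Lemma \ref{lem:perron}, applied to $(J_k^{-\top})$, gives $\eta_k=J_{0,k}^\top\eta$ with $\chi(\eta_k-\eta'_k)\le0$. Thus $\eta\in M(z)$, and $\langle\eta_k-\eta'_k,v_k\rangle\to0$ whenever $\chi(v)<0$. So ${\cal N}(z)\subset{\cal N}(z')$, and we conclude by symmetry. \qed

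\paragraph{Localization} It suffices to work on each of countably many events $\{x_n\in K\mbox{ for all }n\ge n_0\}$, with $K\subset{\cal O}$ compact. Fix a compact neighborhood $K'\subset{\cal O}$ of $K$. Change $F$ and $Q$ away from $K'$ so that $F$ has compact support and $Q$ is $C^1$, positive definite on $\RR^m$ and constant near infinity. After the first exit from $K$, use a conditionally Gaussian noise with covariance $Q(x_n)$. The bounds of Hypothesis \ref{hyp} then hold everywhere.

An orbit of the new flow that eventually stays in $K'$ is eventually an orbit of the old one. The initial points correspond through countably many diffeomorphisms, so null sets are preserved. Regularity, landing, and the number $G(z)$ of Lemma \ref{lem:01} involve $F$ and $Q$ only near the limit set, so they do not depend on the modification. We assume that it has been made.

\paragraph{Comparison with random maps} A {\em perturbation} is a sequence $g=(g_k)$ of $C^1$ maps of $\RR^m$ with $\chi(\|g_k-f\|_{C^1})\le-\lambda$. These maps are diffeomorphisms from some index $k_0$ on. ``Almost every orbit'' $y_{k+1}=g_k(y_k)$ refers to Lebesgue measure for $y_N$; the choice of $N\ge k_0$ is immaterial.

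For $1\le s\le2$ put $u_s=\Phi_{A\log s}(y)$ and $D_s=D\Phi_{A\log(2/s)}(u_s)$, and let
$$\sigma(y)=\Big(A^2\int_1^2D_sQ(u_s)D_s^\top\frac{ds}{s^2}\Big)^{1/2}.$$
This matrix is $C^1$ in $y$, positive definite, and constant near infinity. For a sequence $\xi=(\xi_k)$ of independent standard Gaussian vectors,
$$g_k^\xi(y)=f(y)+2^{-k/2}\sigma(y)\xi_k$$
is almost surely a perturbation.

\begin{lemma}\label{lem:gauss}
Let ${\cal Y}$ be a stable, universally measurable set of sequences. Suppose that, for almost every $\xi$, almost every orbit of $g^\xi$ is in ${\cal Y}$. Then $(x_{2^k})\in{\cal Y}$ almost surely.
\end{lemma}
\prf Let $q=2^k$, condition on ${\cal F}_q$, and take $y=x_q$ above. The inequalities of Gronwall and Doob give
\begin{equation}\label{eq:block}
\E\max_{q\le n\le2q}\|x_n-u_{n/q}\|^2\le C/q.
\end{equation}
With $\Psi_n=\Phi_{A\log(2q/n)}$, Taylor's formula gives
$$\Psi_{n+1}(x_{n+1})-\Psi_n(x_n)=\gamma_{n+1}D\Psi_n(x_n)U_{n+1}+O\big(q^{-2}(1+\|U_{n+1}\|^2)\big).$$
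Sum over $n$, and use (\ref{eq:block}) and the orthogonality of martingale increments to replace $x_n$ by $u_{n/q}$ on the right. This yields
$$\sqrt q\,(x_{2q}-f(x_q))=\sum_{q\le n<2q}\sqrt q\,\gamma_{n+1}D_{n/q}U_{n+1}+R,\qquad\E\|R\|\le Cq^{-1/2}.$$
Following Lindeberg, replace the $U_{n+1}$ one at a time, starting from the last, by independent Gaussian vectors with covariance $Q(u_{n/q})$. For a test function $\varphi$, each replacement costs at most $C\|\varphi\|_{C^3}$ times
$$q^{-1-\delta}+q^{-1}(q^{-\delta}+q^{-1/2})+q^{-1-\delta/2}.$$
These terms come from the mean, the covariance and the Taylor remainder. The Gaussian sum has covariance $\sigma(x_q)^2+O(1/q)$. Therefore
\begin{equation}\label{eq:clt}
\big|\E\varphi\big(\sqrt q\,(x_{2q}-f(x_q))\big)-\E\varphi(\sigma(x_q)\xi_k)\big|\le C\|\varphi\|_{C^3}\,q^{-\delta/2}.
\end{equation}

Let $r_k=2^{-\delta k/8}$ and $\tilde y_k=x_{2^k}+2^{-k/2}r_k\zeta_k$, where the $\zeta_k$ are new independent standard Gaussian vectors. The added sequence is fast. An indicator function convolved with a Gaussian of width comparable to $r_k$ has $C^3$ norm $O(r_k^{-3})$, while $q^{-\delta/2}=r_k^4$. By (\ref{eq:clt}), the law of $\tilde y_{k+1}$ given ${\cal F}_q$ and $\zeta_0,\ldots,\zeta_k$ is thus within $Cr_k$, in total variation, of the Gaussian law with mean $f(x_q)$ and covariance $2^{-k}(\sigma(x_q)^2+\frac12r_{k+1}^2I)$. The latter is within $Cr_k(1+\|\zeta_k\|)$ of the law of $g_k^\xi(\tilde y_k)$.

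Hence the law of $(\tilde y_k)_{k\ge N}$ is within $Cr_N$ of that of the $g^\xi$-orbit of $\tilde y_N$, with $\xi$ independent of $\tilde y_N$. Since $\tilde y_N$ has a density,
$$\Pr(\tilde y\notin{\cal Y})\le Cr_N+\Pr(k_0(\xi)>N).$$
Let $N\to\infty$. \qed

\paragraph{Shadowing and Lebesgue measure} This part is deterministic and valid for any $\lambda>0$. Let $\lambda/2<\mu<\lambda$, $\eps=(\lambda-\mu)/6$ and $0\le d\le m$. Given a perturbation $g$, let $\Delta_N(g)$ be the set of points $y_N$ for which there is a projection $P$ of rank $d$ such that, with $J_k=Dg_k(y_k)$ and base time $N$,
\begin{equation}\label{eq:dich}
\|\Gamma^P_{k,j}\|\le e^{\eps j-\mu(k-j)-2\eps(k-j)^+}\qquad(k,j\ge N).
\end{equation}
This set is closed, and $g_N(\Delta_N)\subset\Delta_{N+1}$. Vectors in the range $E(y_N)$ of $P$ have growth rate at most $-\mu-2\eps$, and all others at least $-\mu-\eps$. So $E(y_N)$ is uniquely determined, and by compactness it is continuous on $\Delta_N$.

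A regular orbit has {\em type} $(\mu,d)$ if it has $d$ exponents $\le-\lambda$ and none in $]-\lambda,-\mu]$. We note two facts.
\begin{description}
\item[(T1)] A regular orbit has type $(\mu,d)$ for some $d$ and all $\mu$ close to $\lambda$. By (R1) and (R2), it then lies in $\Delta_N$ at all large times $N$. So a measurable set of orbits of a given type is exhausted, in measure, by compact sets that lie in $\Delta_N$ at all large times.
\item[(T2)] Let $y$ have type $(\mu,d)$, and let $z$ be an orbit of another perturbation with $\chi(z-y)\le-\mu$. Then $z$ has the same type, by (R2), and $\chi(z-y)\le-\lambda$, by Lemma \ref{lem:perron}.
\end{description}

\begin{lemma}\label{lem:hol}
Let $g,\hat g$ be perturbations, $0<\tau<1$, and $\nu=\rho\,dx$ with $\log\rho$ Lipschitz. For $N$ large enough the following holds. For every nonempty compact $K\subset\Delta_N(g)$ there is a subspace ${\sf U}$ of dimension $m-d$ with this property. For $\|a\|\le e^{-\lambda N}$, let $K(a)$ be the set of points $z_N$ whose $\hat g$-orbit satisfies
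\begin{equation}\label{eq:tube}
z_N-y_N\in a+{\sf U},\qquad\|z_k-y_k\|\le e^{-\mu k}\quad(k\ge N)
\end{equation}
for the $g$-orbit of some $y_N\in K$. Then $K(a)\ne\emptyset$ and $\nu(K(a))\ge(1-\tau)\nu(K)$.
\end{lemma}
\prf Call two subspaces transverse if they are complementary and the associated projections have norm at most $C_0$. Choose $C_0$ so that a uniformly random subspace of complementary dimension is transverse to a given one with probability at least $1-\tau/3$.

By Fubini's theorem we can choose first ${\sf U}$ and then, for each $n>N$, a subspace ${\sf S}$ of dimension $d$, such that the compact set
$$K_n=\{y_N\in K:\ (E(y_N),{\sf U})\mbox{ and }({\sf S},J_{n,N}{\sf U})\mbox{ are transverse pairs}\}$$
is nonempty and has $\nu(K_n)\ge(1-2\tau/3)\nu(K)$. (If $\nu(K)=0$, use a Dirac mass on $K$ to make these choices.) The constants below do not depend on $N,n,K,a$.

{\em The linear problem.} Fix $y_N\in K_n$. Let $P'$ and $P''$ be the projections along ${\sf U}$ onto $E(y_N)$ and $J_{N,n}{\sf S}$. Since $P'-P=PP'(I-P)$,
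$$\|\Gamma^{P'}_{k,j}-\Gamma^P_{k,j}\|\le Ce^{\eps N-(\mu+2\eps)(k-N)}e^{\eps j-\mu(N-j)}.$$
So $P'$ satisfies (\ref{eq:dich}) with $Ce^{2\eps j}$ in place of $e^{\eps j}$. Next, $P''-P'=(I-P')P''P'$ and $\|J_{n,N}P''J_{N,n}\|\le C_0$. Hence, for $N\le k,j\le n$,
$$\|\Gamma^{P''}_{k,j}-\Gamma^{P'}_{k,j}\|\le Ce^{2\eps n-\mu(k-n)}e^{2\eps j-(\mu+2\eps)(n-j)}.$$
The terms in $n$ cancel, and $\Gamma=\Gamma^{P''}$ satisfies
\begin{equation}\label{eq:green}
\|\Gamma_{k,j}\|\le Ce^{4\eps j-\mu(k-j)}.
\end{equation}
The unique solution of $v_{k+1}=J_kv_k+w_k$ with $v_N\in a+{\sf U}$ and $v_n\in{\sf S}$ is
\begin{equation}\label{eq:bvp}
v_k=\Gamma_{k,N}a+\sum_{N\le j<n}\Gamma_{k,j+1}w_j.
\end{equation}

{\em The nonlinear problem.} The sequence $y+v$ is a $\hat g$-orbit when
$$w_k=\hat g_k(y_k+v_k)-g_k(y_k)-J_kv_k.$$
This term is at most $e^{-(\lambda-\eps)k}$ at $v_k=0$, and it has Lipschitz constant $Ce^{-\mu k}$ on $\|v_k\|\le e^{-\mu k}$. Use the norm $|v|=\max_ke^{\mu k}\|v_k\|$. By (\ref{eq:green}), the right side of (\ref{eq:bvp}) has norm $O(e^{-\eps N})$ at $v=0$, and its Lipschitz constant on the unit ball is at most
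$$\beta_N=C\sum_{j\ge N}e^{(4\eps-\mu)j}.$$
For large $N$ it therefore has a unique fixed point in that ball, and $|v|\le1/2$. Set $z=y+v$ and $\psi(y_N)=z_N$.

The map $\psi$ is injective on $K_n$. Indeed, if $\psi(y_N)=\psi(y'_N)$, then $v=y'-y$ lies in the unit ball and solves (\ref{eq:bvp}) with $a=0$ and $\|w_k\|\le Ce^{-\mu k}\|v_k\|$. Hence $v=0$.

{\em The Jacobian.} Let $\Theta(y_N)=(y_N\bmod{\sf U},\ y_n\bmod{\sf S})$, and define $\hat\Theta$ likewise from $\hat g$. Then $\hat\Theta\circ\psi=\Theta+(a,0)$. The linear map
$${\cal L}v=\big(v_N\bmod{\sf U},\ v_n\bmod{\sf S},\ (v_{k+1}-J_kv_k)_{N\le k<n}\big)$$
has determinant $\det D\Theta(y_N)\ne0$. To see this, take $v_N$ and the $v_{k+1}-J_kv_k$ as variables. The same identity holds for $\hat\Theta$ and the map $\hat{\cal L}$ built from $D\hat g_k(z_k)$.

Now ${\cal L}^{-1}\hat{\cal L}=I-{\cal K}$, where ${\cal K}$ has blocks $\Gamma_{k,j+1}(D\hat g_j(z_j)-J_j)$. After conjugation by the weights $e^{\mu k}$, these blocks have norm at most $Ce^{(4\eps-\mu)j}$. Hence $|{\rm tr}\,{\cal K}^p|\le m\beta_N^p$, and
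$$\Big|\log\frac{\det D\hat\Theta(z_N)}{\det D\Theta(y_N)}\Big|\le-m\log(1-\beta_N).$$
By the inverse function theorem and the uniqueness of the fixed point, $\psi$ agrees locally on $K_n$ with $C^1$ diffeomorphisms whose Jacobians tend uniformly to $1$ as $N\to\infty$. It is injective and moves points by at most $e^{-\mu N}$. So $\nu(\psi(K_n))\ge(1-\tau)\nu(K)$ for large $N$.

Finally, impose (\ref{eq:tube}) only for $k\le n$. This defines compact sets which contain $\psi(K_n)$ and decrease to $K(a)$ as $n\to\infty$. \qed

For a regular point $z$ and a perturbation $g$, let ${\cal A}(z,g)$ be the set of sequences $y$ such that $\chi(y-z)\le-\lambda$ and $(y_{k+1}-g_k(y_k))$ is fast, taken modulo fast sequences. It depends only on $W(z)$ and $g$. With $J_k=Df(z_k)$ and $v=y-z$, the second condition says that
\begin{equation}\label{eq:lin}
v_{k+1}=J_kv_k+(g_k-f)(z_k)
\end{equation}
holds up to a fast error. By Lemma \ref{lem:perron}, ${\cal A}(z,g)$ is a nonempty affine space directed by the sequences $(J_{k,0}e)$, $e\in E^c$. It thus carries a natural class of Lebesgue measures. If it is a single point, ``almost every element'' means that point.

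\begin{proposition}\label{prop:transfer}
Let ${\cal Y}$ be stable and universally measurable. Suppose that, for almost every regular point $z$, almost every element of ${\cal A}(z,g)$ is in ${\cal Y}$. Then almost every regular orbit of $g$ is in ${\cal Y}$.
\end{proposition}
\prf Suppose not. By (T1), for some $(\mu,d)$ and all large $N$, there is a compact set $K\subset\Delta_N(g)$ of positive measure whose orbits have type $(\mu,d)$ and are not in ${\cal Y}$. Apply Lemma \ref{lem:hol} with $\hat g_k=f$. By Fubini's theorem, the points $z_N$ for which $\{a:z_N\in K(a)\}$ has positive measure form a set of positive measure. Their orbits have type $(\mu,d)$ by (T2). Choose one that satisfies the assumption, and let
$$K_z=\{y_N\in K:\ \|y_k-z_k\|\le e^{-\mu k}\mbox{ for all }k\ge N\}.$$
The image of $K_z$ in $\RR^m/{\sf U}$ has positive measure, so $K_z$ has positive $d$-dimensional Hausdorff measure.

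By (T2), each orbit $y$ starting in $K_z$ defines an element of ${\cal A}(z,g)$. Let $e(y)\in E^c$ be its coordinate relative to some origin. These coordinates form a null subset of $E^c$. For two such orbits, $v=y-y'$ satisfies $v_{k+1}=J_kv_k+w_k$ with $\|w_k\|\le Ce^{-\mu k}\|v_k\|$. Let $P$ be the orthogonal projection on $E^s$. For $k\ge l\ge N$,
$$v_k=J_{k,0}\big(e(y)-e(y')+PJ_{0,l}v_l\big)+\sum_{j\ge l}\Gamma^P_{k,j+1}w_j.$$
Indeed, the two sides differ by a fast solution $(J_{k,0}b)$ of the homogeneous equation. Thus $b\in E^s$, and taking $k=l$ gives $Pb=0$.

By (R1), $\|\Gamma^P_{k,j}\|\le e^{-\lambda(k-j)+o(j)}$. Since $2\mu>\lambda$, we can fix $l$ so large that, in the norm $\sup_{k\ge l}e^{\mu k}\|\cdot\|$, the last sum is at most half of $v$. Setting $\iota(y)=(e(y),PJ_{0,l}y_l)\in E^c\times E^s$, we obtain
$$\|y_N-y'_N\|\le C\|y_l-y'_l\|\le C\|\iota(y)-\iota(y')\|.$$
So $K_z$ is a Lipschitz image of a null subset of the $d$-dimensional space $E^c\times E^s$. This is a contradiction. \qed

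\paragraph{A zero--one law along an orbit} We return to $\lambda=\frac12\log2$. Let ${\cal A}_0(z,\xi)$ be the affine subspace of ${\cal A}(z,g^\xi)$ formed by the sequences that land on $z$. By Lemma \ref{lem:N} it depends only on $\xi$ and the class of $z$.

\begin{lemma}\label{lem:01}
Let ${\cal H}$ be a stable Borel set. For each regular point $z$ there is $G(z)\in\{0,1\}$ such that, for almost every $\xi$, the space ${\cal A}_0(z,\xi)$ is nonempty and ${\bf 1}_{\cal H}=G(z)$ almost everywhere on it. The function $G$ is Borel and constant on classes.
\end{lemma}
\prf Let $R_j=2^{-j/2}J_{0,j+1}\sigma(z_j)$, and let $\Pi$ be the orthogonal projection on $M=M(z)$. As $\sigma$ and $\sigma^{-1}$ are bounded, $\sum_j\|R_j^\top\eta\|^2$ is finite exactly for $\eta\in M$. So $\sum_j\Pi R_j\xi_j$ converges almost surely. For $e\in M^\perp$ set
$$v_k(e,\xi)=J_{k,0}\Big(e+\sum_{j<k}(I-\Pi)R_j\xi_j-\sum_{j\ge k}\Pi R_j\xi_j\Big).$$
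This solves (\ref{eq:lin}), and $\Pi J_{0,k}v_k\to0$. By (\ref{eq:M}), $\Pi$ commutes with $L$, vanishes on $E^s$ and is the identity on $E^u$. Also $\|e^{jL}R_j\xi_j\|\le e^{-\lambda j+o(j)}$. Hence the component of the bracket with exponent $\alpha$ is at most $e^{-(\lambda+\alpha)k+o(k)}$, and $\chi(v)\le-\lambda$. It follows that $e\mapsto z+v(e,\xi)$ is an affine map from $M^\perp$ onto ${\cal A}_0(z,\xi)$.

Put $H(e,\xi)={\bf 1}_{\cal H}(z+v(e,\xi))$. For a finitely supported sequence $c=(c_j)$, stability gives
\begin{equation}\label{eq:shift}
H(e,\xi+c)=H\Big(e+\sum_j(I-\Pi)R_jc_j,\ \xi\Big).
\end{equation}
Fix $k$. The sums $\sum_{j=k}^l\|R_j^\top\eta\|^2$ increase to infinity on the unit sphere of $M^\perp$, uniformly by compactness. So every $b\in M^\perp$ can be written $\sum_{j=k}^l(I-\Pi)R_jc_j$ with $\sum\|c_j\|^2$ arbitrarily small. The laws of $\xi$ and $\xi+c$ are within $(\sum\|c_j\|^2)^{1/2}$ in total variation. By (\ref{eq:shift}), the number
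$$\E H\big(e,(0,\ldots,0,\xi_k,\xi_{k+1},\ldots)\big)$$
is therefore independent of $e$. By (\ref{eq:shift}) again, it equals $\E(H(e,\xi)|\xi_0,\ldots,\xi_{k-1})$. Letting $k\to\infty$ shows that $H(e,\cdot)$ is almost surely equal to a constant $G(z)$, the same for all $e$.

Fubini's theorem gives the stated property. This property determines $G(z)$ from the spaces ${\cal A}_0(z,\xi)$, hence from the class of $z$. Finally $G(z)=\E H(0,\xi)$ is Borel, because $M$ is the range of $\lim_l(I+\sum_{j<l}R_jR_j^\top)^{-1}$ and so is Borel in $z$. \qed

\paragraph{Proof of Theorem \ref{th:main}} Fix a stable Borel set ${\cal H}$. Let ${\cal Y}$ be the set of sequences $y$ that land on some regular point $z'$ with $G(z')={\bf 1}_{\cal H}(y)$. It is stable and universally measurable.

Let $z$ be regular and $b\in E^c$. The sequence $y_k=z_k+J_{k,0}b$ is a regular orbit of the maps $f+(y_{k+1}-f(y_k))$. These maps form a perturbation with $2\lambda$ in place of $\lambda$. By Lemma \ref{lem:hol} for a single point, and (T2), there is an orbit $z^b$ of $f$ such that $z^b-y$ is fast. By Lemma \ref{lem:N},
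$${\cal A}_0(z^b,\xi)={\cal A}_0(z,\xi)+(J_{k,0}b).$$
As $b$ varies, these parallel subspaces fill ${\cal A}(z,g^\xi)$. For each $b$ and almost every $\xi$, almost every element of ${\cal A}_0(z^b,\xi)$ is in ${\cal Y}$, by Lemma \ref{lem:01}.

Fubini's theorem in $(z,b,e,\xi)$ now shows that, for almost every $\xi$, the assumption of Proposition \ref{prop:transfer} holds for $g^\xi$. Apply Lemma \ref{lem:gauss} to the union of ${\cal Y}$ and the set of non regular sequences. We get
\begin{equation}\label{eq:concl}
(x_{2^k})\in{\cal Y}\quad\mbox{almost surely on }\Oreg.
\end{equation}

In particular $(x_{2^k})$ lands on some regular point. Let $Z$ be a measurable choice of such a point; its class is unique. Assertion $(i)$ follows from (\ref{eq:block}) and the Borel--Cantelli lemma. Assertion $(ii)$ is (\ref{eq:concl}) with $B=\{G=1\}$.

For $(iii)$, first let $B$ be Borel and saturated. Then $\{Z\in B\}$ is the event that $(x_{2^k})$ lands on a point of $B$. This does not depend on the first terms, so it is a tail event up to a null set.

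Conversely, take a tail event ${\cal E}$ of the original, unmodified chain. Write $\Pr({\cal E}|x_i,\,i\le n)=\varphi_n(x_n)$ with $0\le\varphi_n\le1$ Borel, and put $h_k={\sf P}_{2^k}\varphi_{2^{k+1}}$. By martingale convergence, $h_k(x_{2^k})\to{\bf 1}_{\cal E}$. Let $\pi_k$ be a Borel nearest point map onto ${\cal X}_{2^k}$. Let ${\cal H}$ be the set of bounded sequences $y$, with limit points in ${\cal O}$, such that $(y_k-\pi_ky_k)$ is fast and $h_k(\pi_ky_k)\to1$. The smoothing property makes ${\cal H}$ stable. On $\Oreg$ we have ${\cal E}=\{(x_{2^k})\in{\cal H}\}$ almost surely, and $(ii)$ applies. \qed

\paragraph{Proof of Theorem \ref{th:grad}} The series $\sum\gamma_n(\log n)^2U_n$ converges almost surely, so Theorem 2.1 in \cite{Tad15} shows that $(x_n)$ converges. Thus $\Pr(\Oreg)=1$ with ${\cal O}=\RR^m$. Now use Example \ref{ex:density} and Theorem \ref{th:main}. \qed

\paragraph{Discussion: memory of the initial condition} For a Markov chain, the total variation distance between the laws at time $n$ from two starting points decreases to the distance between their laws on ${\cal T}$. Apply Theorem \ref{th:grad} with $x_0$ uniform on $\{x,x'\}$. This gives
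$$\lim_{n\to\infty}\|\Pr_x(x_n\in\cdot)-\Pr_{x'}(x_n\in\cdot)\|_{TV}=\sup_{B\ {\rm saturated}}|\Pr_x(Z\in B)-\Pr_{x'}(Z\in B)|.$$
So the class of $Z$ carries all that late iterates can reveal about the starting point.

\section{Conservative fields and the Pinsker algebra}\label{sec:cons}
To apply Theorem \ref{th:main} to a conservative field we need to know that bounded paths are regular, and which events $\{Z\in B\}$ are null.

\begin{proposition}\label{prop:cons}
Suppose that ${\rm div}(\rho F)=0$ on ${\cal O}$, with $\rho$ positive and $C^1$. Then $\Oreg$ is almost surely equal to the event that $(x_n)$ is bounded with limit set in ${\cal O}$.
\end{proposition}
\prf Localize as in section \ref{sec:main}. Change $\rho$ away from $K'$ so that $\log\rho$ is Lipschitz, and set $\nu=\rho\,dx$. Let $K^*=\{x:\Phi_t(x)\in K'\mbox{ for }0\le t\le T\}$. By (\ref{eq:block}), the limit points of $(x_{2^k})$ are interior to $K^*$ on the event under consideration. By Lemma \ref{lem:gauss}, it is enough to show that almost every orbit of a perturbation $g$ that stays in $K^*$ is regular.

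Suppose instead that there is a compact set of positive measure of non regular orbits staying in $K^*$. Let $B_N$ be its position at time $N$. On $K^*$ the Jacobian of $f$ with respect to $\nu$ is $1$, so that of $g_k$ is $1+O(\|g_k-f\|_{C^1})$. Hence $\nu(B_N)\ge b$ for some $b>0$ and all large $N$.

Let $I=\bigcap_{k\in{\mathbb Z}}f^k(K^*)$, and let $I'$ be a neighborhood of $I$ with $\nu(I')<\nu(I)+b/2$. Any limit of points of $B_N$, as $N\to\infty$, has its full orbit in $K^*$. So $B_N\subset I'$ for large $N$.

The map $f$ preserves the finite measure $\nu|_I$. By Oseledets' theorem (see \cite{Rue79}), almost every point of $I$ is regular. By (T1) there are $\mu$ and compact sets $K^d\subset I$ of points of type $(\mu,d)$, $0\le d\le m$, with total measure greater than $\nu(I)-b/4$, such that $f^N(K^d)\subset\Delta_N(f)$ for large $N$.

Apply Lemma \ref{lem:hol} to the sets $f^N(K^d)$, with the pair $(f,g)$, with $a=0$ and with $\tau$ small. For large $N$ this gives subsets of $I'$ of total measure greater than $\nu(I)-b/2$, whose $g$-orbits have type $(\mu,d)$ by (T2). They are disjoint from each other and from $B_N$. So $\nu(I')>\nu(I)+b/2$, a contradiction. \qed

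\begin{proposition}\label{prop:null}
Let $F$ be arbitrary and let $B\subset\Reg$ be a Borel set which is a union of sets $W(z)$. If $B$ is Lebesgue null, then $\Pr(Z\in B)=0$. The converse holds for the Gaussian noise of Theorem \ref{th:grad}.
\end{proposition}
\prf Let $B$ be null. Apply Proposition \ref{prop:transfer} and Lemma \ref{lem:gauss} to the set of sequences $y$ that are non regular or satisfy $\chi(y-z)\le-\lambda$ for some regular $z\notin B$. Almost surely on $\Oreg$, $W(Z)$ is not contained in $B$, so $Z\notin B$.

Conversely, let $B$ have positive measure. By (T1), choose a compact $K\subset B$ of positive measure, of a single type, with forward orbits in a fixed ball and with $f^N(K)\subset\Delta_N(f)$ for large $N$. Cut off $F$ outside a larger ball. For a fixed realization of the noise let $g_k$ be the map $x_{2^k}\mapsto x_{2^{k+1}}$. Gronwall's inequality gives
\begin{equation}\label{eq:gron}
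\|g_k-f\|_{C^1}\le C(2^{-k}+\omega_k),\qquad\omega_k=\max_{2^k<n\le2^{k+1}}\Big\|\sum_{2^k<i\le n}\gamma_iU_i\Big\|,
\end{equation}
with the same bound at the intermediate times. So $g$ is almost surely a perturbation.

By Lemma \ref{lem:hol} and (T2), for $N$ large there is a set of positive measure of values of $x_{2^N}$ from which the path stays in the larger ball and satisfies $\chi(x_{2^k}-z_k)\le-\lambda$ for some $z\in K$. Such a path is regular and, outside a null event, has $Z\in W(z)\subset B$. Fix $N$ so that this set of values has positive measure with positive probability. Since $x_{2^N}$ has a positive density and is independent of the later noise, $\Pr(Z\in B)>0$. \qed

\paragraph{Proof of Theorem \ref{th:pinsker}} The first assertion follows from Proposition \ref{prop:cons}, Example \ref{ex:density} and Theorem \ref{th:main}.

Let $I_1$ be the set of regular points whose omega limit set lies in $I$. Let $I_2\subset I_1$ consist of those for which the flow has no exponent in $[-\frac1{2A},0[$. By (R2), both are unions of sets $W(z)$. By Poincar\'e's theorem almost every point with bounded forward orbit is recurrent. Together with Oseledets' theorem, this shows that $I$, $I_1$ and $I_2$ agree up to Lebesgue null sets. By Proposition \ref{prop:null}, the event $\{{\rm dist}(x_n,I)\to0\}$ is almost surely $\{Z\in I_2\}$ and has positive probability.

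For $z\in I_2$, Lemma \ref{lem:perron} shows that the class of $z$ and the set $W(z)$ both equal the full stable manifold $\{z':\chi(z'-z)<0\}$. By Theorem \ref{th:main} and Proposition \ref{prop:null}, the map $B\mapsto\{Z\in B\}$ is therefore an isomorphism, modulo null sets, from the Borel unions of stable manifolds in $I_2$ onto the trace of ${\cal T}$.

Theorem B of Ledrappier and Young \cite{LY85} states that, for a $C^2$ diffeomorphism of a compact manifold and any invariant probability, the measurable unions of stable manifolds form the Pinsker $\sigma$-algebra modulo null sets.\footnote{A measurable union of stable manifolds agrees almost everywhere with a Borel one. Saturate Borel subsets of full measure of the set and of its complement, and separate the two by an invariant Borel set (\cite{Kec95}, 14.14).} Apply it to $\Phi_1$, after cutting off $F$ far from $I$ and viewing it on a large torus. \qed

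\section{Non convergence for a smooth potential}\label{sec:example}
We prove Theorem \ref{th:example}. Write points as $(r,u,v)$. The potential has a channel along which $r$ decreases to $0$ while $u$ oscillates. Each oscillation first contracts $v$ and then meets a gate, which is closed when $v$ is too small. Gradient orbits are contracted at rate $1$ and are stopped. The noise keeps $v$ of order $e^{-t/2A}$, and this lets the algorithm through when $A>1/2$.

\paragraph{The potential} Take disjoint compact intervals $I_1>I'_1>I_2>I'_2>\cdots$ in $]0,1[$, tending to $0$. Let $h:\,]0,\infty[\,\to[-1,1]$ be smooth, equal to $1$ near each $I_j$ and to the right of $I_1$, and equal to $-1$ near each $I'_j$. Put $q=u-h(r)$, and let $s(r,u)$ be the time $u$ map of $\dot r=h'(r)$. Then $\partial_rs>0$, $\langle\nabla s,\nabla q\rangle=0$, and $s=r$ on all the intervals.

Choose smooth functions as follows.
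\begin{itemize}
\item $a$ is nondecreasing, with $a=0$ on $]-\infty,-\frac12]$ and $a=1$ on $[\frac12,\infty[$.
\item $\kappa$ is even and proper, vanishes on $[-2,2]$, and has $\kappa'>0$ on $]2,\infty[$.
\item $\phi_j$ and $\psi_j$ take values in $[0,1]$, are supported in the interiors of $I_j$ and $I'_j$, and equal $1$ on their middle thirds.
\item $b_j$ is supported in the middle ninth of $I'_j$, with derivative $-2$ at the midpoint.
\end{itemize}
Given a smooth function $p_0>0$ on $]0,\infty[$ and positive numbers $\delta_j\le\min_{I_j}p_0$ and $\eps_j\le\min_{I'_j}p_0$, set
$$p=\Big(1-\sum_j(\phi_j+\psi_j)\Big)p_0+\sum_j(\delta_j\phi_j+\eps_j\psi_j),\qquad T_j=\int_{I_j}\frac{dr}{p(r)},$$
$$V=\int_0^{s(r,u)}p+\sum_j\eps_jb_j(r)c_j(u,v)+\frac12a(u)v^2+\kappa(r)+\kappa(u)+\kappa(v).$$
The first term is $0$ for $r\le0$, and the functions $c_j$ are chosen below. We take $p_0$, with all its derivatives, and later $\delta_j$ and $\eps_j$, to decay so fast that the first two terms are smooth and flat along $r=0$. Then $S=\{0\}\times[-2,2]\times\{0\}$ consists of critical points with Hessian ${\rm diag}(0,0,a(u))$. This proves $(ii)$.

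In $]0,2]\times[-2,2]^2$, away from the supports of the $b_jc_j$, the gradient flow satisfies
$$\dot r=-p(s)\partial_rs,\qquad\dot q=-\tfrac12a'(u)v^2,\qquad\dot v=-a(u)v.$$

{\em Claim.} For $j\ge2$ there are $L_j$ and $0<\eta_j\le\min(2^{-j},|I'_j|/100)$, independent of the $\delta_i,\eps_i,c_i$, with the following property. Consider an orbit interrupted by jumps of total size at most $\eta_j$, starting with
\begin{equation}\label{eq:start}
|r-\min I'_{j-1}|\le\eta_j,\qquad|q|\le1/4,\qquad|v|\le\eta_j.
\end{equation}
It reaches $I'_j$ within time $(1+1/j)T_j+L_j$. Meanwhile $|v|\le2\eta_j$, $q$ varies by at most $2^{-j}$, and $a(u)=1$ on a time interval of length at least $T_j/2$.

Indeed, $|v|$ grows only by jumps. Outside $I_j$ the speed $|\dot r|$ has a fixed positive lower bound. So the time spent there is at most some $L_j$, and $q$ varies by $O(\eta_j)$. Near $I_j$ we have $a=1$ and $\dot q=0$, as long as $|q|\le1/2$. Finally $\int_{I_j\cap[0,r]}1/p$ decreases at unit speed in $I_j$, and the jumps change it by at most $\eta_j/\delta_j\le3\eta_jT_j/|I_j|$. Taking $\eta_j$ small proves the claim.

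We now choose $\delta_j,c_j,\eps_j$ inductively, in this order. Take $\delta_j$ so small that
\begin{equation}\label{eq:Tj}
T_j\ge j\big(3T_{j-1}+L_{j-1}+L_j+2/\eps_{j-1}+1/\eta_{j+1}\big),
\end{equation}
where undefined terms are omitted. Let $c_j$ be smooth with values in $[0,1]$ and
$$c_j=0\ \mbox{ on }\ \{|u+1|\le\tfrac18,\ 2e^{-T_j}\le|v|\le\tfrac12\eta_{j+1}\},$$
$$c_j=1\ \mbox{ outside }\ \{|u+1|<\tfrac14,\ e^{-T_j}<|v|<\eta_{j+1}\}.$$
Then take $\eps_j\le|I'_j|/T_j^2$ small enough for smoothness. We build $a,\kappa,b_j,c_j$ piecewise from $e^{-1/t}$ by algebraic operations and composition. They are then definable in the o-minimal structure $\RR_{\exp}$ \cite{Wil96}.

\paragraph{Proof of assertion (i)} Forward orbits are bounded because $V$ is proper and bounded below. In the invariant half space $r\le0$ each coordinate is monotone along an orbit, so the orbit converges.

Consider an orbit in $r>0$. At the midpoint of $I'_j$ we have $\dot r=\eps_j(2c_j-1)$. So the orbit can cross it downward only within the box $|u+1|<\frac14$, $|v|<\eta_{j+1}$. On the boundary of this box $\dot u=\dot v=0$ while $r\in I'_j$. Hence, if the orbit then leaves $I'_j$, it satisfies (\ref{eq:start}) at stage $j+1$.

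It next spends the time $T_{j+1}$ in $I_{j+1}$ with $a=1$. It enters $I'_{j+1}$ with $|u+1|\le\frac12$ and $|v|<e^{-T_{j+1}}$. There $a=0$ and $c_{j+1}=1$, so $u$ and $v$ are frozen and the orbit cannot reach the midpoint. Thus $r$ stays away from $0$ along every orbit in $r>0$.

Critical points with $r>0$ lie over the supports of the $b_j$. So the orbit eventually stays in a slab around one such support, where $V$ is definable. Bounded gradient orbits of a $C^1$ definable function have finite length (Theorem 2 in \cite{Kur98}), and the orbit converges. \qed

\paragraph{Proof of assertion (iii)} Fix $A>1/2$ and a large $j_0$. Choose $k_0$ with $k_0T\in[T_{j_0-1}/2,T_{j_0-1}]$. With positive probability $x_{2^{k_0}}$ satisfies (\ref{eq:start}) for $j=j_0$, with $|q|\le1/16$. Condition on this event.

Let $X(t)=\Phi_{t-kT}(x_{2^k})$ for $kT\le t<(k+1)T$ and $k\ge k_0$. With $\omega_k$ as in (\ref{eq:gron}), the event $\Omega_0=\{\omega_k\le2^{-k/3}\mbox{ for all }k\ge k_0\}$ has probability close to $1$. On $\Omega_0$, as long as $X$ stays in $[-2,2]^3$, three quantities are $O(e^{-t/3A})$ at time $t=A\log n$: the total size of the later jumps of $X$, the distance $\|x_n-X(t)\|$, and $\|\sum_{i>n}\gamma_iU_i\|$.

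Suppose that $X$ satisfies (\ref{eq:start}) at a time in $[T_{j-1}/2,T_j/j]$. By (\ref{eq:Tj}) the claim applies, and $X$ reaches $I'_j$ by time $(1+3/j)T_j$. The interval on which $a=1$ brings $|v|$ down to $O(e^{-T_j/4}+e^{-T_j/12A})=o(\eta_{j+1})$.

Let $n_j$ be the first power of $2$ such that $A\log n_j$ exceeds this arrival time. Let $\bar v_j$ be the third coordinate of $x_{n_j}+\sum_{i>n_j}\gamma_iU_i$. Given ${\cal F}_{n_j}$, it is Gaussian with variance of order $1/n_j$. So the probability that $X$ arrives in time and $|\bar v_j|<3e^{-T_j}$ is at most
\begin{equation}\label{eq:fail}
C\exp\Big(-T_j+\frac{(1+3/j)T_j}{2A}\Big).
\end{equation}

Suppose that $|\bar v_j|\ge3e^{-T_j}$. Until the process reaches the support of $b_j$, which takes time at least $T_j^2/20$, its third coordinate is moved by the noise alone. By then this coordinate is within $o(e^{-T_j})$ of $\bar v_j$, and all later jumps add up to $o(e^{-T_j})$. Moreover $|q|<1/8$, since the variations of $q$ from stage $j_0$ on have a small sum. So $X$ crosses the gate in the region $c_j=0$ and leaves $I'_j$ within time $2/\eps_j$. It then satisfies (\ref{eq:start}) at stage $j+1$, at a time in $[T_j/2,T_{j+1}/(j+1)]$.

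As $A>1/2$, the bounds (\ref{eq:fail}) are summable. For $j_0$ large, all stages therefore succeed with positive probability. On that event $r\to0$, $v\to0$ and $q$ converges, while $h(r)$ sweeps $[-1,1]$ infinitely often. The limit set of $(x_n)$ is a subsegment of $S$ of length $2$. \qed

\end{document}
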